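# MINIMAX ESTIMATION OF LONG-TERM TREATMENT EFFECTS WITH MANY SHORT-TERM OUTCOMES AND AN UNRESTRICTED SURROGATE INDEX

Claude

*Autonomous unpublished manuscript*

This paper asks how many short-term outcomes can be used to estimate a long-term treatment effect. An experiment with $n$ units per arm and an observational sample of $N\ge n$ units record $d$ short-term outcomes that satisfy surrogacy. There are no covariates, the long-term outcome is bounded, and its regression on the short-term outcomes is unrestricted. Suppose that the experimental distributions are mixtures of exponential tilts, with bounded coefficients, of an unknown light-tailed observational distribution. Then an index built from the observational sample alone attains the semiparametric efficiency bound whenever $d=o(N/n)$, even if $d$ is much larger than $n$. This condition is necessary when $N\ge n^{2+\epsilon}$. For Gaussian short-term outcomes with a common covariance and bounded mean shifts, we bound the minimax risk above and below by the same explicit series, with different absolute constants, for all $n$, $N$, and $d$. The covariance may be unknown if $d\log N\le cN$. In this Gaussian model, if $d\ge n^{1+\epsilon}$ and $N$ is polynomial in $n$, no estimator that is linear in the long-term outcomes is uniformly consistent. Neither is any statistical query estimator that makes at most $\exp(\sqrt d/64)$ queries.

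*Keywords and phrases:* Long-term Treatment Effects, Minimax Estimation, Surrogate Index.

## 1. Introduction.

Experiments usually end before the outcomes of greatest interest are realized. Athey, Chetty, Imbens and Kang (2020b) propose to learn the regression of the long-term outcome on short-term outcomes, the *surrogate index*, from observational data and to estimate the effect of treatment on this index. The method rests on a surrogacy assumption (Prentice, 1989) that is easier to defend when many short-term outcomes are recorded. Applications therefore tend to combine a small experiment, a large observational sample, and a long list of short-term outcomes.

Chen and Ritzwoller (2023) derive the semiparametric efficiency bound for this problem. They also show that the influence function is unique, so that all regular and asymptotically linear estimators agree to first order. Their analysis fixes the number $d$ of short-term outcomes, and the 2021 version of their paper closes by asking for a theory in which $d$ grows. In this paper, we give such a theory without restricting the surrogate index. Some structure is unavoidable (Robins and Ritov, 1997). We place it on the distribution of the short-term outcomes, which is observed in both samples.

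Section 2 formulates two models for this distribution, and Section 3 gives three results.

1. *The efficiency bound can be attained with many more outcomes than experimental units.* Suppose that the experimental distributions are mixtures of exponential tilts, with bounded coefficients, of a light-tailed observational distribution. We construct an index whose difference in experimental means has risk at most the efficiency bound plus $O(d/N+n^{-2})$. If $N\ge n^{2+\epsilon}$, the bound is uniformly attainable if and only if $d=o(N/n)$.

2. *The value of the observational sample changes abruptly at $N=n^2$.* For Gaussian short-term outcomes with a common covariance and bounded mean shifts, we characterize the minimax risk in finite samples. Let $N=n^\alpha$. The largest $d$ that permits root-$n$ estimation is $n(\log n)^{1/(2-\alpha)+o(1)}$ when $1<\alpha<2$, and is of order $N/n$ when $\alpha>2$.

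3. *Estimators are no longer equivalent.* In the same Gaussian model, let $n^{1+\epsilon}\le d\le N/n$ with $N$ polynomial in $n$. Root-$n$ estimation is possible, yet no estimator that is linear in the long-term outcomes is uniformly consistent. The same failure holds in the statistical query model of computation.

Existing analyses of many short-term outcomes restrict the index. Battocchi et al. (2021) use partially linear models, and Lal, Imbens and Hull (2026) study ridge regression in a linear factor model. Work on functionals whose nuisance parameters cannot be estimated consistently likewise concerns linear or generalized linear outcome models (Kong and Valiant, 2018; Celentano and Wainwright, 2023; Chen, Liu and Mukherjee, 2024; Lu, 2026). Su, Mou, Ding and Wainwright (2023) and Adil and Błasiok (2025) allow unrestricted outcomes, in regimes where the weights can be learned.

The closest antecedent of our first result is Kim, Kern, Goldwasser, Kreuter and Reingold (2022). They observe that a predictor whose errors are uncorrelated with a class of density ratios transfers to every target population in that class. We use their principle together with the defensive forecasts of Vovk, Takemura and Shafer (2005). Our contributions are the optimal rate, the comparison with the efficiency bound, the finite-sample characterization, and the lower bounds.

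Section 4 concludes. Appendix A contains all proofs.

## 2. Problem Formulation.

### 2.1. Notation.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $v's=\sum_jv_js_j$ without conjugation. For tensors, $\langle\cdot,\cdot\rangle$ is the corresponding bilinear pairing and $\|\cdot\|$ is the Frobenius norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2. Data.

The observational sample consists of $N$ independent copies of $(S,Y)$. The vector $S\in\mathbb R^d$ of short-term outcomes has distribution $P$, and the long-term outcome $Y$ lies in $[-1,1]$. Treatment is not recorded. The surrogate index
$$\mu(s)=\mathbb E[Y\mid S=s]$$
is an arbitrary measurable function with values in $[-1,1]$.

The experiment is independent of the observational sample and assigns $n\le N$ units at random to each arm $w\in\{0,1\}$. It records only their short-term outcomes, which are independent draws from $Q_w$. We write $\rho_w=dQ_w/dP$.

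### 2.3. Estimand and Models.

We maintain surrogacy and comparability: the conditional distribution of $Y$ given $S$ is the same in both arms and in the observational population. The long-term effect in the experimental population is then
$$\tau=\int\mu\,dQ_1-\int\mu\,dQ_0$$
(Athey et al., 2020b). Written as a variance at the sample sizes $(n,N)$, the efficiency bound of Chen and Ritzwoller (2023) is
$$V^\star=\frac{\operatorname{Var}_{Q_1}\mu+\operatorname{Var}_{Q_0}\mu}{n}+\frac{\mathbb E_P[(\rho_1-\rho_0)^2\operatorname{Var}(Y\mid S)]}{N}.\tag{2.1}$$

**Definition 2.1 (Tilting Model).** In the model $\mathcal T(L)$, the distribution $P$ is unknown and satisfies $\mathbb E_Pe^{v'S}\le L$ for all real $|v|\le4$. Moreover,
$$\rho_w(s)=\int\frac{e^{\beta's}}{\mathbb E_Pe^{\beta'S}}\,d\nu_w(\beta)$$
for unknown probability measures $\nu_w$ on the unit ball of $\mathbb R^d$.

When each $\nu_w$ is a point mass, this is the logistic model for the surrogate and sampling scores. The unit radius is a normalization of the scale of $S$.

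**Definition 2.2 (Gaussian Model).** In the model $\mathcal G(\Delta)$, $P=\mathsf N(m,\Sigma)$ and $Q_w=\mathsf N(m+\delta_w,\Sigma)$, where $\Sigma$ is positive definite and $\delta_w'\Sigma^{-1}\delta_w\le\Delta^2$. All parameters are unknown. The submodel $\mathcal G_I(\Delta)$ has known covariance, normalized to $I$. Its submodel $\mathcal G_0(\Delta)$ also has $m=\delta_0=0$ and $Y\in\{-1,1\}$.

Observe that $\mathcal G_0(1)\subset\mathcal T(L)$ if $L\ge e^8$. The minimax risk of a model $\mathcal M$ is
$$R(\mathcal M)=\inf_{\hat\tau}\sup_{\mathcal M}\mathbb E(\hat\tau-\tau)^2.$$
Along a sequence of values of $(n,N,d)$, we call the efficiency bound *attainable* on $\mathcal M$ if there are estimators with $\mathbb E(\hat\tau-\tau)^2\le V^\star+o(1/n)$ uniformly on $\mathcal M$. Here $V^\star$ always denotes the bound (2.1) for the unrestricted model.

## 3. Minimax Estimation.

### 3.1. Attaining the Efficiency Bound.

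An unrestricted index cannot be learned uniformly, and an experiment with $n\ll d$ is too small to learn $\rho_w$. The first theorem shows that neither is required.

**Theorem 3.1.** *There is an index $\hat\mu:\mathbb R^d\to[-1,1]$, computed from $L$ and the observational sample alone, with the following property. Let $\hat\tau$ be the difference between the sample means of $\hat\mu(S)$ in the two experimental arms. At every distribution in $\mathcal T(L)$,*
$$\mathbb E(\hat\tau-\tau)^2\le\frac{\operatorname{Var}_{Q_1}\mu+\operatorname{Var}_{Q_0}\mu}{n}+\frac4{n^2}+3000\,L^3\,\frac dN.\tag{3.1}$$

**Remark 3.1.** The index can be published before any experiment is run. Its errors are nearly uncorrelated with every tilt, which controls bias. Under every tilt, the errors of the forecasts that compose it are also nearly uncorrelated with those forecasts, which controls variance. The second idea appears in the low-degree multicalibration of Gopalan, Kim, Singhal and Zhao (2022).

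**Remark 3.2.** The result extends to the latent unconfoundedness model of Athey, Chetty and Imbens (2020a), in which the observational sample records treatment. Let $P_w$ and $\mu_w$ be the observational distribution and regression given $W=w$, and let each $P_w$ satisfy the moment condition of Definition 2.1. If the latent propensity score is $1/(1+e^{a_w+\beta_w's})$ with $|\beta_w|\le1$, then $Q_w$ is a mixture of $P_w$ and one tilt of $P_w$. Fit one index per arm. Conditional on the observational arm sizes, the same proof gives (3.1), with $\mu_w$ in arm $w$ and $N$ equal to the smaller arm size. The latent propensity score is never estimated.

### 3.2. The Minimax Risk.

For $A>0$ and $M\ge1$, define
$$\Lambda=1+\frac d{n\Delta^2},\qquad r_A(M)=\frac1n+\frac1N\sum_{k\ge1}\frac{(A\Delta^2)^k}{k!}\min\{M,\Lambda^k\}.$$

**Theorem 3.2.** *There are absolute constants $0<c<C$ such that, for all $N\ge n\ge1$, $d\ge1$, and $n^{-1/2}\le\Delta\le1$,*
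$$c\,r_c(d\wedge N)\le R(\mathcal G_0(\Delta))\le R(\mathcal G_I(\Delta))\le C\,r_C(d\wedge N).$$
*If $d\log N\le cN$, the same bounds hold for $R(\mathcal G(\Delta))$.*

**Remark 3.3.** The $k$th term is the cost of the degree-$k$ Hermite component of the index. It is proportional to $\min\{1,\Lambda^k/N,d/N\}$, and the three entries correspond to three strategies. The component can be ignored, it can be estimated with weights computed from the experiment, or it can be calibrated in the observational sample against every direction that the treatment might take. The theorem states that choosing the cheapest strategy at each degree is optimal.

The lower bound gives a converse to Theorem 3.1.

**Corollary 3.1.** *Fix $L\ge e^8$ and $\epsilon>0$.*

1. *If $d\ge n^{1+\epsilon}$, then $R(\mathcal T(L))\asymp 1/n+\min\{1,d/N\}$, with constants that depend only on $L$ and $\epsilon$.*
2. *Let $n\to\infty$ with $\max\{d,N/n\}\ge n^{1+\epsilon}$. The efficiency bound is attainable on $\mathcal T(L)$ if and only if $nd/N\to0$.*

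**Remark 3.4.** These lower bounds do not rely on rough indices. They use functions $\mu(s)=a\,g(u's)$, where $g$ is a known analytic function that depends only on $\epsilon$.

### 3.3. Linear and Statistical Query Estimators.

An estimator is *linear* if it has the form $w_0+\sum_{i\le N}w_iY_i$. The weights may depend on all short-term outcomes in both samples and on independent randomization. This class contains weighting and matching estimators. It also contains plug-in and doubly robust estimators that fit the index by ridge, kernel, or series regression, provided that tuning does not use the long-term outcomes.

A *statistical query estimator* (Kearns, 1998) sees the entire experiment, but learns about the observational distribution only through moments. It adaptively names functions $\varphi(s,y)$ of finite variance, and for each receives a number within $(\operatorname{Var}\varphi/N)^{1/2}$ of $\mathbb E\varphi$. Its risk is the worst case over permitted answers. This is a standard abstraction of moment-based and gradient-based algorithms.

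**Theorem 3.3.** *Let $N\ge n\ge1$, $d\ge1$, and $n^{-1/2}\le\Delta\le1$.*

1. *Some linear estimator, computable in polynomially many arithmetic operations, has risk at most $C\,r_C(N)$ on $\mathcal G_I(\Delta)$. The same holds on $\mathcal G(\Delta)$ if $d\log N\le cN$.*
2. *Suppose that $\xi\ge8n\Delta^2/d$ and $d\xi^2\ge32\log(32N)$. Every linear estimator, and every statistical query estimator that makes at most $\exp(d\xi^2/64)$ queries, has worst-case risk on $\mathcal G_0(\Delta)$ at least*
$$\frac1{128}\max_{k\ge1}\frac{(\Delta^2/2)^k}{k!}\min\Big\{1,\frac{\xi^{-k}}N\Big\}.$$
3. *If $d\log(32N)\le2n^2\Delta^4$, every linear estimator has worst-case risk at least $c\,r_c(N)$ on $\mathcal G_0(\Delta)$.*

In the range of part 3, linear estimators therefore lose exactly the third strategy of Remark 3.3.

**Corollary 3.2.** *Consider $\mathcal G_I(1)$, and let $n\to\infty$ with $N=\lceil n^\alpha\rceil$ for a fixed $\alpha>1$.*

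1. *If $\alpha>2$, the minimax risk is $O(1/n)$ if and only if $d=O(N/n)$.*
2. *If $d=\lceil n(\log n)^\gamma\rceil$ with $\gamma>1$, the minimax risk is of order $n^{-1}+n^{1-\alpha-1/\gamma+o(1)}$. Among linear estimators, it is of order $n^{-1}+n^{-\alpha/\gamma+o(1)}$.*
3. *A uniformly consistent estimator exists if and only if $d=o(N)$. A linear one exists if and only if $d\le n^{1+o(1)}$. If $d\ge n^{1+\epsilon}$, every statistical query estimator with at most $\exp(\sqrt d/64)$ queries has worst-case risk bounded away from zero.*

**Table 1.** *Largest Feasible Number of Short-Term Outcomes*

| Goal | Any estimator | Linear estimators |
|---|---|---|
| Root-$n$ rate, $1<\alpha<2$ | $n(\log n)^{1/(2-\alpha)+o(1)}$ | $n(\log n)^{\alpha+o(1)}$ |
| Root-$n$ rate, $\alpha>2$ | order $N/n$ | $n(\log n)^{\alpha+o(1)}$ |
| Consistency, $\alpha>1$ | $o(N)$ | $n^{1+o(1)}$ |

Notes: The entries summarize Corollary 3.2 for the model $\mathcal G_I(1)$ with $N=\lceil n^\alpha\rceil$. Throughout the paper, consistency is in mean square.

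**Remark 3.5.** The index of Theorem 3.1 requires integration over a ball in $\mathbb C^d$, and we do not claim that it can be computed in polynomial time. Theorem 3.3 shows that a large computational cost is unavoidable for statistical query estimators. It does not cover every polynomial-time algorithm.

## 4. Conclusion.

In the tilting model, a large observational sample can replace every assumption on a bounded surrogate index. When $d$ is polynomially larger than $n$, the efficiency bound is attainable precisely when $N/(nd)\to\infty$. In the Gaussian model, one series describes the minimax risk at every sample size. Linear estimators, which suffice when $d$ is fixed, can fail completely where root-$n$ estimation is possible.

Several questions remain. We have not treated covariates, or the Gaussian model with unknown covariance when $d\log N$ exceeds a small multiple of $N$. The finite-sample bounds for linear estimators match only when $d\log N$ is at most of order $n^2\Delta^4$. It would also be useful to know which restrictions on the index make calibration tractable.

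## APPENDIX A: PROOFS

### A.1. Proof of Theorem 3.1.

We first prove a calibration lemma. It combines defensive forecasting, the online-to-batch conversion used by Gupta et al. (2022), and a change of measure in the style of Catoni and Giulini (2017).

**Lemma A.1.** *Let $\pi$ be a probability measure on an index set, and let $f_\theta(s,p)$ be real-valued, jointly measurable, and continuous in $p\in[-1,1]$. Fix $\sigma>0$ and $D\ge1$. From $T$ observational units one can construct $\mu_1,\dots,\mu_T:\mathbb R^d\to[-1,1]$, with $\mu_t$ depending only on the first $t-1$ units, such that the following holds. If $q$ is a probability measure with*
$$\frac{dq}{d\pi}\le e^D\qquad\text{and}\qquad\int\mathbb E_P\sup_pf_\theta(S,p)^2\,dq(\theta)\le\sigma^2,$$
*and $f_q=\int f_\theta\,dq$, then*
$$\Gamma=\frac1T\sum_{t=1}^T\int f_q(s,\mu_t(s))\,(\mu(s)-\mu_t(s))\,dP(s)$$
*satisfies $\|\Gamma\|_2\le11\,\sigma\sqrt{D/T}$.*

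PROOF. Put $\eta=\sigma^{-1}\sqrt{D/T}$, and let $\bar f_\theta$ be $\eta f_\theta$ truncated to $[-1/4,1/4]$. Define recursively
$$x_t(\theta)=\bar f_\theta(S_t,\mu_t(S_t))\,(Y_t-\mu_t(S_t)),\qquad W_t^\pm(\theta)=\prod_{j\le t}(1\pm x_j(\theta)),$$
$$\Phi_t(s,p)=\int\big(W^+_{t-1}(\theta)-W^-_{t-1}(\theta)\big)\bar f_\theta(s,p)\,d\pi(\theta).$$
Let $\mu_t(s)$ be the smallest $p\in[-1,1]$ with $\Phi_t(s,p)\le0$, or $1$ if there is none. By continuity, $\Phi_t(s,\mu_t(s))(y-\mu_t(s))\le0$ for all $y\in[-1,1]$. Hence $\int(W_t^++W_t^-)\,d\pi$ never increases, and $\int W_T^\pm\,dq\le2e^D$.

Let $\bar x_t=\int x_t\,dq$. As $|x_t|\le1/2$, Jensen's inequality and $\log(1+x)\ge x-x^2$ give
$$\Big|\sum_t\bar x_t\Big|\le2D+\sum_tz_t,\qquad z_t=\min\Big\{\frac14,\;4\eta^2\int\sup_pf_\theta(S_t,p)^2\,dq\Big\}.$$
The $z_t$ are independent and have mean at most $4D/T$, so $\|\sum_tz_t\|_2\le\sqrt{17}D$. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ units. Since $\bar x_t^2\le z_t$, the martingale $\sum_t(\bar x_t-\mathbb E_{t-1}\bar x_t)$ has norm at most $2\sqrt D$. Finally, $|\eta f_\theta-\bar f_\theta|\le\eta^2f_\theta^2$ implies
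$$\Big|\eta T\,\Gamma-\sum_t\mathbb E_{t-1}\bar x_t\Big|\le2D.$$
Adding these bounds gives $\|\eta T\,\Gamma\|_2\le11D$. ∎

*Construction of the Index.* Apply the lemma with $T=N$, $\theta=(v,j)$, and $f_\theta(s,p)=p^j\operatorname{Re}e^{v's}$. Let $\pi$ be uniform on $\{v\in\mathbb C^d:|v|\le2\}\times\{0,1\}$, and take $\sigma^2=L$ and $D=3d$. Set $\hat\mu=N^{-1}\sum_t\mu_t$.

Fix $j$ and a real $\beta$ with $|\beta|\le1$. Let $q$ be uniform on $\{|v-\beta|\le1\}\times\{j\}$. Its density is at most $2\cdot4^d\le e^{3d}$, and the moment condition holds because $|2\operatorname{Re}v|\le4$. By the mean value property of entire functions, $f_q(s,p)=p^je^{\beta's}$.

We also have $\mathbb E_Pe^{\beta'S}\ge1/\mathbb E_Pe^{-\beta'S}\ge1/L$. Divide by this normalizing constant and integrate over $\nu_w$. By Minkowski's inequality, both
$$\int(\mu-\hat\mu)\,dQ_w\qquad\text{and}\qquad\frac1N\sum_t\int\mu_t(\mu-\mu_t)\,dQ_w$$
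have $L^2$ norm at most $\varepsilon=11L^{3/2}\sqrt{3d/N}$.

*Risk.* Convexity and the inequality $\mu_t^2\le\mu^2+2\mu_t(\mu_t-\mu)$ give $\mathbb E\int\hat\mu^2dQ_w\le\int\mu^2dQ_w+2\varepsilon$. Similarly, $\mathbb E(\int\hat\mu\,dQ_w)^2\ge(\int\mu\,dQ_w)^2-2\varepsilon$. Thus $\mathbb E\operatorname{Var}_{Q_w}\hat\mu\le\operatorname{Var}_{Q_w}\mu+4\varepsilon$. Conditioning on the observational sample,
$$\mathbb E(\hat\tau-\tau)^2\le\frac{\operatorname{Var}_{Q_1}\mu+\operatorname{Var}_{Q_0}\mu+8\varepsilon}n+4\varepsilon^2.$$
Since $8\varepsilon/n\le4\varepsilon^2+4/n^2$ and $8\varepsilon^2\le3000L^3d/N$, this proves (3.1). ∎

### A.2. Proof of Theorem 3.2: Upper Bound.

It suffices to estimate $\vartheta=\int\mu\,dQ$ for one arm $Q=\mathsf N(m+\delta,\Sigma)$. We may assume that $n$ exceeds a large absolute constant, as otherwise the estimator $0$ suffices. Let $T=\lfloor N/12\rfloor$. The steps below use disjoint sets of observational units, at most $12T$ in total.

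Define polynomials $H_k$ by $e^{tx-t^2y/2}=\sum_kt^kH_k(x,y)$. With $\beta=\Sigma^{-1}\delta$,
$$\frac{dQ}{dP}(s)=\sum_{k\ge0}H_k\big(\beta'(s-m),\beta'\Sigma\beta\big).$$
Fix an integer $0\le K\le\lceil\log N\rceil$, and write $\rho^{\le K}$ and $\rho^{>K}$ for the two parts of this series. We calibrate against $\rho^{>K}$ and estimate $\rho^{\le K}$ without bias.

*Calibration of High Degrees.* Let $c_0$ be a small absolute constant. If $d>c_0N$, set $\hat\mu=0$. Otherwise, compute the sample mean $\hat m$ and covariance $\hat\Sigma$ of $T$ units. By the Gaussian singular value bounds of Davidson and Szarek (2001), the event
$$\Sigma/2\preceq\hat\Sigma\preceq2\Sigma,\qquad|\Sigma^{-1/2}(\hat m-m)|\le1$$
fails with probability at most $Ce^{-cN}$. We truncate the final estimate to $[-1,1]$, so failure adds $O(1/N)$ to the risk. Condition on $(\hat m,\hat\Sigma)$ in this event.

Apply Lemma A.1 to $T$ further units, with
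$$f_\theta(s)=\operatorname{Re}\sum_{k>K}H_k\big(v'(s-\hat m)-z_1,\;z_2\big),\qquad\theta=(v,z_1,z_2)\in\mathbb C^{d+2}.$$
Let $\pi$ be uniform on $\{|\hat\Sigma^{1/2}v|\le4\Delta,\ |z_1|\le2\Delta,\ |z_2|\le2\Delta^2\}$. Let $q$ be uniform on the same set, scaled by one half and recentered at $(\beta,\beta'(m-\hat m),\beta'\Sigma\beta)$. The second set lies in the first, so $dq/d\pi\le4^{d+2}\le e^{5d}$. The mean value property gives $f_q=\rho^{>K}$.

On the support of $\pi$ we have $|\Sigma^{1/2}v|\le6\Delta$. For complex $t$ with $|t|=\sqrt k/\Delta$, it follows that
$$\big\|\exp\{t(v'(S-\hat m)-z_1)-t^2z_2/2\}\big\|_2\le e^{36k+8\sqrt k+k}\le e^{45k}.$$
By Cauchy's formula, the $k$th term of $f_\theta$ has norm at most $(e^{45}\Delta/\sqrt k)^k$. Take $\sigma$ to be the sum of these bounds over $k>K$, take $D=5d$, and set $\hat\mu=T^{-1}\sum_t\mu_t$. With $h=\mu-\hat\mu$, the lemma and the Cauchy–Schwarz inequality give
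$$\mathbb E\Big(\int h\,\rho^{>K}dP\Big)^2\le C\,\frac{d\wedge N}N\sum_{k>K}\frac{(C\Delta^2)^k}{k!}.\tag{A.1}$$
This also holds when $d>c_0N$, because $\|\rho^{>K}\|_2^2\le\sum_{k>K}\Delta^{2k}/k!$. From now on we condition on $\hat\mu$.

*Weights for Low Degrees.* We estimate a truncated expansion without bias, as in Cai and Low (2011), and cancel Gaussian noise with imaginary noise, as in Stefanski (1989). To a unit with short-term outcomes $S$, attach three fresh observational units and form
$$U=S-S^{(1)}+i\,(S^{(2)}-S^{(3)}).$$
Let $\tilde\delta$ be the average of $U$ over $n\wedge T$ experimental units.

If $\Sigma$ is known, set $\hat\Omega_l=\Sigma^{-1}$ for $l\le K$. Otherwise, form independent centered scatter matrices $\mathsf W_l$ with $f_l=\max\{2d+6,\lceil T/l^2\rceil\}$ degrees of freedom, and set $\hat\Omega_l=(f_l-d-1)\mathsf W_l^{-1}$. These use at most $2T+K(2d+8)\le3T$ units when $d\log N\le cN$.

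With $T$ further observational triples $(S_t,Y_t,U_t)$, define
$$w_t=\operatorname{Re}\sum_{k=0}^K\frac1{k!}\prod_{l=1}^k\tilde\delta'\hat\Omega_lU_t,\qquad\hat\vartheta=\frac1n\sum_{j\in\text{arm}}\hat\mu(S_j)+\frac1T\sum_{t=1}^Tw_t\,(Y_t-\hat\mu(S_t)).\tag{A.2}$$

*Moment Identities.* The weights are affine invariant, so we analyze them with $m=0$ and $\Sigma=I$. For an observational unit, $\mathbb E[e^{b'U}\mid S]=e^{b'S-b'b/2}$. Hence $\mathbb E[U^{\otimes k}\mid S]$ is the Hermite tensor $\mathrm{He}_k(S)$. The symmetric tensors $M_k=\mathbb E_P[h\,\mathrm{He}_k]/\sqrt{k!}$ satisfy $\sum_k\|M_k\|^2=\|h\|_2^2\le4$.

Next, $\tilde\delta=\delta+\zeta$, where the coordinates of $\zeta$ are independent circular complex Gaussians with variance $s^2=4/(n\wedge T)\le C/n$. As $\mathbb E|\zeta|^{2k}=s^{2k}d(d+1)\cdots(d+k-1)$,
$$\mathbb E|\tilde\delta|^{2k}\le C^k\big\{(\Delta^2\Lambda)^k+k!\,n^{-k}\big\}.\tag{A.3}$$

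Finally, for $f$ degrees of freedom, the inverse Wishart moment formulas (von Rosen, 1988) state that $\mathbb E\hat\Omega=I$ and
$$\operatorname{Cov}(\hat\Omega_{ij},\hat\Omega_{pq})=\frac{2I_{ij}I_{pq}+(f-d-1)(I_{ip}I_{jq}+I_{iq}I_{jp})}{(f-d)(f-d-3)}.$$
Therefore, for complex vectors $x$ and $y$,
$$\mathbb E|y'(\hat\Omega_l-I)x|^2\le\frac4{f_l}|x|^2|y|^2,\qquad\mathbb E|\hat\Omega_lx|^2\le3|x|^2.\tag{A.4}$$

*Error Decomposition.* Let $G_0$ be the second sum in (A.2). Integrating successively over the triples, the matrices $\hat\Omega_l$, and $\tilde\delta$ gives
$$G_1=\operatorname{Re}\sum_{k\le K}\frac{\langle M_k,\bigotimes_{l\le k}\hat\Omega_l\tilde\delta\rangle}{\sqrt{k!}},\qquad G_2=\operatorname{Re}\sum_{k\le K}\frac{\langle M_k,\tilde\delta^{\otimes k}\rangle}{\sqrt{k!}},\qquad G_3=\int h\,\rho^{\le K}dP.$$
The error $\hat\vartheta-\vartheta$ is the sum of the three differences $G_j-G_{j+1}$, the term $-\int h\rho^{>K}dP$, and the sampling error of the first sum in (A.2). The last of these has variance at most $1/n$. We bound the differences in turn.

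First, $b'U$ is a circular complex Gaussian with $\mathbb E|b'U|^{2k}=k!(4|b|^2)^k$. Hölder's inequality and (A.4) give
$$\mathbb E\prod_{l\le k}|\tilde\delta'\hat\Omega_lU|^2\le k!\,12^k\,\mathbb E|\tilde\delta|^{2k}.$$
Consequently,
$$\mathbb E(G_0-G_1)^2\le\frac4T\,\mathbb Ew_1^2\le\frac CN\sum_{k\le K}\frac{C^k\,\mathbb E|\tilde\delta|^{2k}}{k!}.\tag{A.5}$$

Second, replace the matrices $\hat\Omega_l$ by $I$ one at a time in the $k$th pairing in $G_1$. Given $\tilde\delta$, the increments are orthogonal. By (A.4), the $l$th has second moment at most $(4l^2/T)\,3^{l-1}\|M_k\|^2|\tilde\delta|^{2k}$. Since $\sum_k\|M_k\|^2\le4$, the Minkowski and Cauchy–Schwarz inequalities bound $\mathbb E(G_1-G_2)^2$ by the right side of (A.5).

Third, for symmetric tensors $A_j$ of order $j\ge1$, the variables $\langle A_j,\zeta^{\otimes j}\rangle$ are centered and orthogonal, with second moments $j!s^{2j}\|A_j\|^2$. Expanding $(\delta+\zeta)^{\otimes k}$ and using $|\delta|\le1$,
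$$\mathbb E(G_2-G_3)^2\le4\sum_{k\ge1}\frac1{k!}\sum_{j=1}^k\binom kj^2j!\,s^{2j}\le4\sum_{j\ge1}(2s^2)^j\sum_{l\ge0}\frac{2^l}{l!}\le\frac Cn.$$

The term $k!\,n^{-k}$ in (A.3) contributes $O(1/N)$ to (A.5), because $n$ is large. Collecting terms,
$$\mathbb E(\hat\vartheta-\vartheta)^2\le\frac Cn+\frac CN\sum_{1\le k\le K}\frac{(C\Delta^2)^k}{k!}\Lambda^k+C\,\frac{d\wedge N}N\sum_{k>K}\frac{(C\Delta^2)^k}{k!}.\tag{A.6}$$
Choose $K$ to be the largest integer $k\le\lceil\log N\rceil$ with $\Lambda^k\le d\wedge N$. The terms with $k>\log N$ sum to $O(1/N)$, since $\sum_{k>\log N}C^k/k!\le e^{eC}/N$. Every other term carries the factor $\min\{d\wedge N,\Lambda^k\}$. ∎

### A.3. Proof of Theorem 3.2: Lower Bound.

We hide a direction $u$ that determines both the treatment's effect on $S$ and the index. The link function is orthogonal to polynomials of low degree, as in the literature on single-index models (Damian et al., 2024). The additional feature here is that the experiment partly reveals $u$.

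*Link Functions.* For $k\ge1$, let
$$g_k(z)=\frac{\mathrm{He}_k(\sqrt2z)}{\sqrt{k!}}\,e^{-z^2/2}.$$
The inequality of Indritz (1961) states that $|g_k|\le1$. Let $Z$ be standard normal. The substitution $x=\sqrt2z$ shows that $g_k(Z)$ is orthogonal to all polynomials of degree below $k$. It also gives
$$\tau_k:=\mathbb Eg_k(Z+\Delta)=\frac{e^{-\Delta^2/4}}{\sqrt2}\frac{(\Delta/\sqrt2)^k}{\sqrt{k!}},\qquad\text{so that}\qquad\tau_k^2\ge\frac{(\Delta^2/2)^k}{4\,k!}.\tag{A.7}$$
For unit vectors with $t=u'\tilde u$, Mehler's formula shows that $\kappa(t)=\mathbb E_P[g_k(u'S)g_k(\tilde u'S)]$ satisfies $|\kappa(t)|\le|t|^k$.

*The Alternative.* Draw $u$ uniformly from the unit sphere, and set $\delta_1=\Delta u$ and $\mu(s)=a\,g_k(u's)$, where $0\le a\le1$. This is a prior on $\mathcal G_0(\Delta)$ under which $\tau=a\tau_k$. Put $b=n\Delta^2$ and $\lambda=Na^2$.

Let $L_u^E$ be the likelihood ratio of the experiment relative to $\delta_1=0$. Let $L_u^O$ be that of the observational sample relative to $\mu=0$. Under these reference distributions,
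$$\mathbb E[L_u^EL_{\tilde u}^E]=e^{bt},\qquad\mathbb E[L_u^OL_{\tilde u}^O]=(1+a^2\kappa(t))^N\le e^{\lambda|t|^k}.\tag{A.8}$$

**Lemma A.2.** *Let $u$ be uniform on the sphere, and let the data have likelihood ratios with $\mathbb E_0[L_uL_{\tilde u}]\le e^{B|u'\tilde u|}$ under a reference distribution. Let $t$ be the inner product of two independent posterior draws. Then*
$$\mathbb P(|t|>x)\le2e^{-dx^2/16}\qquad\text{for all }x\ge8B/d.$$
*Moreover, $t_+=|t|\,1\{|t|>8B/d\}$ satisfies $\mathbb E\exp(dt_+^2/48)\le2$.*

PROOF. Let $\bar L=\int L_u\,du$, and let $p$ be the posterior probability that $|t|>x$. By the Cauchy–Schwarz inequality and $p^2\le p$,
$$\mathbb P(|t|>x)^2=(\mathbb E_0\bar Lp)^2\le\mathbb E_0\bar L^2p\le\iint e^{B|u'\tilde u|}1\{|u'\tilde u|>x\}\,du\,d\tilde u.$$
On the indicated event, $B|u'\tilde u|\le d(u'\tilde u)^2/4-dx^2/8$. For independent uniform vectors, the even moments of $\sqrt d\,u'\tilde u$ are at most those of a standard normal. The integral is therefore at most $\sqrt2e^{-dx^2/8}$, which proves the first claim. The same tail bound then holds for $t_+$ at every $x\ge0$. Hence $\mathbb E\exp(dt_+^2/48)\le1+2\int_0^\infty e^{-2y}dy=2$. ∎

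*Comparison with a Null.* Suppose that $\tau=0$ under a null prior, and that the likelihood ratio of the alternative mixture to the null mixture has second moment $J$. If an estimator has worst-case risk $R$, then
$$a\tau_k\le\sqrt R+|\mathbb E_{\rm alt}\hat\tau|\le(1+\sqrt J)\sqrt R.\tag{A.9}$$
Choose $a$ so that $\lambda=\min\{N,d/48,(\Lambda/9)^k\}$, and note that $\min\{1,8b/d\}\le9/\Lambda$. We show that $J\le2e^{14}$ for a suitable null.

If $k\ge2$, let the null keep the prior on $\delta_1$ and set $\mu=0$. The likelihood ratio is the posterior mean of $L_u^O$ given the experiment. By (A.8), $J\le\mathbb Ee^{\lambda|t|^k}$, where $t$ is as in Lemma A.2 with $B=b$. Since $\lambda|t|^k\le1+dt_+^2/48$, we obtain $J\le2e$.

If $k=1$ and $b\ge\sqrt d$, use the same null. Now $\lambda\le\Lambda/9\le\sqrt d$, and so
$$\lambda|t|\le1+\sqrt d\,t_+\le13+dt_+^2/48.$$

If $k=1$ and $b<\sqrt d$, exchange the roles of the samples. The null keeps the prior on $\mu$ and sets $\delta_1=0$. Then $J=\mathbb Ee^{bt}$, where the posterior is given the observational sample and Lemma A.2 applies with $B=\lambda$. As $8b\lambda/d\le8(b+d)/(9d)\le2$, we have $b|t|\le14+dt_+^2/48$.

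Thus, for every $k\ge1$, each estimator has risk at least
$$c\,a^2\tau_k^2\ge c\,\frac{(\Delta^2/18)^k}{k!}\cdot\frac{\min\{N,d,\Lambda^k\}}N\tag{A.10}$$
at some distribution in $\mathcal G_0(\Delta)$ with $|\mu|\le a$.

*The Experimental Term.* Fix $\mu(s)=g_1(s_1)$, and compare $\delta_1=0$ with $\delta_1=n^{-1/2}e_1$. Here $J=e$, and (A.7) shows that the squared effect is at least $1/(8n)$. The risk is therefore at least $c/n$. Averaging (A.10) over $k$ with weights $2^{-k}$ and adding this bound completes the proof. ∎

### A.4. Proof of Theorem 3.3.

*Part 1.* Use (A.2) with $\hat\mu=0$ and without truncation. This estimator is linear and requires polynomially many arithmetic operations. It satisfies (A.6) with $N$ in place of $d\wedge N$. Choose $K$ as before, with the same replacement.

*Part 2, Linear Estimators.* Fix $k$, and use the alternative of Appendix A.3 together with the null $\mu=0$. Let $\omega$ be the posterior probability, given the experiment, that $|t|>\xi$. Lemma A.2 gives $\mathbb E\omega\le2e^{-d\xi^2/16}\le1/N$. Let $R$ be the worst-case risk.

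Under the null, the $Y_i$ are fair signs, independent of each other and of the weights. Hence $R\ge\mathbb E\sum_{i\ge0}w_i^2$. Take $a=1$, and let $\bar g(s)$ be the posterior mean of $g_k(u's)$ given the experiment. The short-term data have the same distribution under both priors, and the observational $S_i$ are independent of $u$ and of the experiment. Therefore,
$$\mathbb E_{\rm alt}\hat\tau=\mathbb E\Big[w_0+\sum_iw_i\bar g(S_i)\Big],\qquad\mathbb E\bar g(S_i)^2=\mathbb E\kappa(t)\le\xi^k+\frac1N.$$
The Cauchy–Schwarz inequality gives $\tau_k\le\sqrt R\,(1+\sqrt{2+N\xi^k})$. It follows that $R\ge\tau_k^2\min\{1,\xi^{-k}/N\}/8$.

*Part 2, Statistical Query Estimators.* We apply the correlation argument of Feldman et al. (2017) to the posterior distribution. Take $a^2=\min\{1,\xi^{-k}/N\}/4$. Answer each query with its null expectation whenever this is permitted. Along the path of null answers, the queries and the output $\hat\tau_0$ depend only on the experiment and on independent randomization.

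Fix a nonconstant query on this path, standardized to have mean zero and variance one under the null. Its mean under the alternative is $a\psi(u)$, where $\psi(u)=\mathbb E_0[\varphi\,Yg_k(u'S)]$. Its variance is at least $1/2$, because the density $1+aYg_k(u'S)$ is at least $1/2$. The null answer is thus permitted if
$$\psi(u)^2\le x^2:=\frac1{2Na^2}=2\max\{1/N,\xi^k\}.$$

Let $p$ be the posterior probability of $\{\psi>x\}$. Integrating $\psi$ over this set and applying the Cauchy–Schwarz inequality gives $p^2x^2\le p^2\xi^k+\omega$. Hence $p\le\sqrt{N\omega}$, and the same holds for $\{\psi<-x\}$. The probability that some null answer is forbidden is at most
$$e^{d\xi^2/64}\cdot2\sqrt{2N}\,e^{-d\xi^2/32}\le\frac12.$$
On the complementary event, the output is $\hat\tau_0$ under both priors. Since $\hat\tau_0^2+(\hat\tau_0-a\tau_k)^2\ge a^2\tau_k^2/2$, we obtain $R\ge a^2\tau_k^2/8$. For both classes, the claim now follows from (A.7).

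*Part 3.* The risk is at least $c/n$ by Theorem 3.2. If $d<8b$, then $\Lambda<9$ and $r_c(N)\le C/n$, which suffices. Otherwise, $\xi=8b/d$ satisfies the conditions of part 2, and $\xi^{-1}\ge\Lambda/9$. Average the resulting bounds over $k$ with weights $2^{-k}$. ∎

### A.5. Proofs of Corollaries 3.1 and 3.2.

Throughout, $\Delta=1$. If $d\ge n^{1+\epsilon}$, then $\Lambda^k\ge d$ for the fixed integer $k=\lceil(1+\epsilon)/\epsilon\rceil$. For each fixed $A$, it follows that
$$r_A(d\wedge N)\asymp\frac1n+\min\Big\{1,\frac dN\Big\}.\tag{A.11}$$
The upper bound in (A.11) holds for every $d$.

*Corollary 3.1.* Part 1 follows from (A.11), Theorems 3.1 and 3.2, and $|\tau|\le2$. Sufficiency in part 2 is Theorem 3.1.

For necessity, pass to a subsequence on which $nd/N$ is bounded away from zero. Then $d\ge n^{1+\epsilon/2}$ eventually. Apply (A.10) with a fixed $k$ for which $\Lambda^k\ge d$, so that $a^2\asymp\min\{1,d/N\}$. Every estimator has risk at least a constant multiple of $a^2$ at some distribution where
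$$V^\star\le\frac{2a^2}n+\frac{e-1}N=o(a^2).$$
As $na^2$ is bounded away from zero, the efficiency bound is not attainable.

*Corollary 3.2.* Part 1 and the first claim of part 3 follow from (A.11), applied along subsequences.

For part 2, let $M$ be $d$ or $N$. We claim that
$$\sum_{k\ge1}\frac{A^k}{k!}\min\{M,\Lambda^k\}=M^{1-1/\gamma+o(1)}.$$
For the lower bound, take $k=\lceil\log M/\log\Lambda\rceil$, for which $k!=M^{1/\gamma+o(1)}$ and $A^k=M^{o(1)}$. For the upper bound, take any $0<x<1/\gamma$ and use $\min\{M,\Lambda^k\}\le M^{1-x}\Lambda^{xk}$. The sum is then at most $M^{1-x}\exp(A\Lambda^x)=M^{1-x+o(1)}$. Theorems 3.2 and 3.3 give the two rates.

Finally, if $d\le n^{1+o(1)}$, then $\Lambda^k/N\to0$ for each $k$, and $r_C(N)\to0$ by dominated convergence. If $d\ge n^{1+\epsilon}$, take $\xi=\max\{8n/d,d^{-1/4}\}$ in Theorem 3.3. For large $n$, we have $d\xi^2\ge\sqrt d\ge32\log(32N)$ and $\xi^{-k}\ge N$ for a fixed $k$. The lower bound is then a positive constant. ∎
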